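# The Number of Exact Fits in Relative Error Estimation

Claude

*Autonomous unpublished manuscript*

We find the distribution of the number $K$ of observations through which the least absolute relative error fit of a multiplicative regression model passes. Let the number $p$ of parameters be fixed, with independent and identically distributed observations satisfying moment and density conditions. Then $K$ converges to a sum of $p$ independent Bernoulli variables. If the errors are independent of the covariates, the limit is binomial and does not depend on the design. Next take any full-rank fixed design, with identically distributed log errors that have a centered score and a positive, locally Lipschitz, light-tailed density. The total variation error of the binomial law is then at most a constant times $\sqrt{p\ell}$, where $\ell$ is the largest leverage. One-way layouts attain this order for some such density. For these errors, when $p$ grows and the joint leverage of any $p$ observations vanishes, the count gives a consistent estimate of the variance constant without a bandwidth or resampling.

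## 1 Introduction

Regression criteria differ in how many observations they reproduce exactly. With $p$ parameters and continuous errors, a least absolute deviation (LAD) fit can be taken to pass through $p$ observations, while a least squares fit typically passes through none. We study this feature in the multiplicative model
$$Y_i=\exp(X_i^\top\beta_0)\,\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $X_i\in\mathbb R^p$ and $\epsilon_i>0$. The least absolute relative error (LARE) estimator $\hat\beta$ of Chen et al. (2010) minimizes
$$\sum_{i=1}^n\left\{\frac{|Y_i-\exp(X_i^\top\beta)|}{Y_i}+\frac{|Y_i-\exp(X_i^\top\beta)|}{\exp(X_i^\top\beta)}\right\}.\tag{1.2}$$
Chen et al. (2013) multiplied the two errors instead, obtaining the smooth least product relative error (LPRE) criterion, and placed both in a general family. A main motivation was that the kink in (1.2) puts the error density into the limiting variance, which prevents simple plug-in inference.

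We ask what the kink does to the fit itself. What is the distribution of
$$K=\#\{i:\ Y_i=\exp(X_i^\top\hat\beta)\}\,?$$
Because (1.2) has both a kink and curvature, $K$ can remain random however large the sample. For homogeneous errors, under the conditions of Section 2, it is approximately binomial with $p$ trials and success probability
$$\gamma=\frac{4f(0)}{4f(0)+E|\epsilon-1/\epsilon|},\tag{1.3}$$
where $f$ is the density of $\log\epsilon$. Thus the count measures the very quantity that obstructs plug-in inference.

The closest earlier work concerns LAD and regression quantiles. Koenker and Bassett (1978) derived the exact density of the estimator by summing over the $p$ fitted observations, and Knight (2008) found the limiting distribution of their covariates. There the count is constant. Our starting formula extends that of Koenker and Bassett and is related to the density formula of Skovgaard (1990). The added ingredient is a random basis of $p$ observations, only some of which are fitted exactly.

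Counts have also been used in other ways. Li et al. (2007) use the number of interpolated points as degrees of freedom in penalized quantile regression. Bellec et al. (2021) use counts of residuals to estimate the variance of Huber-type estimators under Gaussian designs. For Gaussian designs with $p$ proportional to $n$, deterministic limits of the error of convex M-estimators are known (Donoho and Montanari, 2016; Thrampoulidis et al., 2018). We know of no earlier distributional result for $K$ under a loss with both a kink and curvature.

Section 2 gives the exact formula, the results for fixed and growing dimension, and the variance estimator. Section 3 extends them to other relative error criteria. Section 4 evaluates (1.3) in examples, and Section 5 concludes.

## 2 Exact fits of the least absolute relative error

Put $z_i=\log\epsilon_i$ and $b=\beta-\beta_0$. Then (1.2) equals $\sum_i\rho(z_i-X_i^\top b)$ with $\rho(t)=2\sinh|t|$. The proofs use only the following properties.

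**Condition R.** $\rho(t)=\varrho(|t|)$, where $\varrho\in C^3[0,\infty)$, $\tau=\varrho'(0)>0$, $\varrho''>0$ on $(0,\infty)$, $\inf_{t\ge1}\varrho''(t)>0$, and $\varrho'+\varrho''+|\varrho'''|\le Ce^t$.

For the LARE, $\tau=2$. Write $\psi=\rho'$ away from zero and $\rho''(t)=\varrho''(|t|)$. Let $r(s)$ be the unique $t$ with $s\in\partial\rho(t)$. It vanishes on $[-\tau,\tau]$, where we set $r'=0$, and elsewhere $r'(s)=1/\rho''(r(s))$. For any density $f$,
$$\int_{|s|\le\tau}f(u+r(s))\,ds=2\tau f(u),\qquad \int_{|s|>\tau}f(u+r(s))\,ds=\int\rho''(z-u)f(z)\,dz.\tag{2.1}$$
For homogeneous errors with density $f$, define
$$a=2\tau f(0)+E\rho''(z),\qquad \gamma=2\tau f(0)/a.$$
For the LARE this agrees with (1.3).

### 2.1 An exact formula

Let the design matrix $\mathbf X$ be fixed and of rank $p$, with rows $x_i^\top$. Let $\mathbf X_h$ consist of the rows indexed by a set $h$. Suppose that the $z_i$ are independent with densities $f_i$.

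The criterion is strictly convex and coercive. Its minimizer $\hat b$ is characterized by the existence of scores $s_1,\dots,s_n$ with
$$z_i=x_i^\top\hat b+r(s_i),\qquad \sum_i s_ix_i=0.\tag{2.2}$$
The set of exact fits is $S=\{i:|s_i|\le\tau\}$. Its rows are almost surely linearly independent, since otherwise $z_S$ would lie in a proper subspace, the column space of $\mathbf X_S$. Hence $K\le p$ and the scores are unique.

Given $z=(z_1,\dots,z_n)$, draw a set $H$ of $p$ indices with
$$P(H=h\mid z)\ \propto\ \det(\mathbf X_h)^2\prod_{j\notin h}r'(s_j).\tag{2.3}$$
Then $S\subset H$. With $\delta_i=1\{|s_i|\le\tau\}$, we have $K=\sum_{i\in H}\delta_i$.

**Theorem 1.** *For every $h$ of size $p$ with $\det\mathbf X_h\neq0$ and every Borel $\Phi\ge0$,*
$$E\{\Phi(\hat b,z_{h^c});H=h\}=|\det\mathbf X_h|\int E\Big\{\Phi(b,z_{h^c})\prod_{i\in h}f_i\big(x_i^\top b+r(s_i)\big)\Big\}db,\tag{2.4}$$
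*where, on the right, $s_h=-(\mathbf X_h^\top)^{-1}\sum_{j\notin h}x_j\psi(z_j-x_j^\top b)$.*

*Proof.* Consider the pairs $(b,z_{h^c})$ with $z_j\ne x_j^\top b$ for all $j\notin h$. Map each to the vector $z$ obtained by setting $z_i=x_i^\top b+r(s_i)$ for $i\in h$. By (2.2), this is a bijection onto $\{z:S\subset h\}$, and $\hat b(z)=b$. On each of the finitely many pieces where $(\delta_i)_{i\in h}$ is constant, it is the restriction of a $C^1$ map.

With $R=\operatorname{diag}\{r'(s_i)\}_{i\in h}$, the Jacobian is the absolute determinant of
$$\mathbf X_h+R(\mathbf X_h^\top)^{-1}\sum_{j\notin h}x_jx_j^\top/r'(s_j).$$
If $R$ is invertible, this matrix equals $R(\mathbf X_h^\top)^{-1}\sum_{j=1}^nx_jx_j^\top/r'(s_j)$. By the Cauchy–Binet formula its absolute determinant is
$$\frac{\sum_{|h'|=p}\det(\mathbf X_{h'})^2\prod_{j\notin h'}r'(s_j)}{|\det\mathbf X_h|\prod_{j\notin h}r'(s_j)}=\frac{|\det\mathbf X_h|}{P(H=h\mid z)}.$$
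The identity extends to singular $R$ by continuity. Changing variables in $\int\Phi\,P(H=h\mid z)\prod_i f_i(z_i)\,dz$ gives (2.4). ∎

The law (2.3) is a limit of volume sampling. For positive weights $w_j$, consider the law proportional to $\det(\mathbf X_h)^2\prod_{j\in h}w_j$. Its inclusion probabilities are the principal minors of the weighted hat matrix (see Dereziński and Mahoney, 2021). Take $w_j=\rho''(z_j-x_j^\top\hat b)$ for $j\notin S$, and let $w_j\to\infty$ for $j\in S$. If $\Gamma=\sum_{j\notin S}w_jx_jx_j^\top$ is invertible, we obtain
$$\begin{aligned}P(i\in H\mid z)&\le w_i\,x_i^\top\Gamma^{-1}x_i&&(i\notin S),\\ P(i,j\in H\mid z)&\le P(i\in H\mid z)P(j\in H\mid z)&&(i\ne j).\end{aligned}\tag{2.5}$$

### 2.2 Fixed dimension

Let $p$ be fixed, and let $(X_i,z_i)$ be independent copies of $(X,z)$. The error may depend on the covariates.

**Condition C1.** $E\{(\epsilon+1/\epsilon)^2\exp(\eta\|X\|)\}<\infty$ for some $\eta>0$.

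**Condition C2.** $E(XX^\top)$ is positive definite.

**Condition C3.** $E\{X\psi(z)\}=0$.

**Condition C4.** Given $X=x$, the error $z$ has a density $f(\cdot\mid x)$ that is lower semicontinuous, continuous at zero, and bounded uniformly in $x$.

Conditions C1 and C2 are those used by Chen et al. (2013) for asymptotic normality, and C3 identifies $\beta_0$. Discrete covariates are allowed. Define
$$A=E\{\rho''(z)XX^\top\},\qquad B=2\tau E\{f(0\mid X)XX^\top\},$$
$$D=A+B,\qquad V=E\{\psi(z)^2XX^\top\}.$$

**Theorem 2.** *Under Conditions C1–C4, $(\sqrt n(\hat\beta-\beta_0),K)$ converges in total variation to a pair of independent variables. The first is $N(0,D^{-1}VD^{-1})$. The second has generating function*
$$t\mapsto\frac{\det(A+tB)}{\det(A+B)}.\tag{2.6}$$
*It is therefore a sum of independent Bernoulli variables whose means are the eigenvalues of $D^{-1}B$. If $z$ is independent of $X$, its law is $\operatorname{Bin}(p,\gamma)$.*

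*Proof.* Fix $\theta$, put $b=\theta/\sqrt n$, and let $T_n=\sum_{j>p}X_j\psi(z_j-X_j^\top b)$. Write $\varphi_V$ for the $N(0,V)$ density. We first show that
$$\Lambda_n:=n^{p/2}\mathcal L(T_n)\ \to\ \varphi_V(D\theta)\times\text{Lebesgue measure}\quad\text{vaguely}.\tag{2.7}$$
The argument is the usual one for nonlattice local limit theorems (Breiman, 1968, Chapter 10).

By C1, a summand of $T_n$ converges to $X\psi(z)$ in $L^2$. By C3, its mean is
$$-E\Big[XX^\top\int_0^1\{2\tau f(tX^\top b\mid X)+\rho''(z-tX^\top b)\}\,dt\Big]b=-\{D+o(1)\}b.$$
Its characteristic function $\phi_n$ therefore satisfies
$$\phi_n(t/\sqrt n)^{n-p}\to\exp(-it^\top D\theta-t^\top Vt/2).$$

On any fixed ball, $|\phi_n(t)|\le e^{-c\|t\|^2}$ for large $n$. Near zero this follows from the $L^2$ convergence and $V\succ0$. Away from zero it follows from the locally uniform convergence of $\phi_n$. Indeed, the limit has modulus less than one at $t\neq0$, because $\psi(z)$ has a density given $X$ and $P(t^\top X\ne0)>0$.

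Fourier inversion now gives $\int F\,d\Lambda_n\to\varphi_V(D\theta)\int F$ for every continuous integrable $F$ with compactly supported Fourier transform. Apply this to $F(w)e^{it^\top w}$ with such an $F$ strictly positive. Lévy's continuity theorem then gives (2.7).

Next, list $H$ in random order, and record $\sqrt n\hat b$ together with the pairs $(X_i,\delta_i)$, $i\in H$. Let $\mathbf x$ have rows $x_1^\top,\dots,x_p^\top$. By Theorem 1 and exchangeability, on the event that the design has full rank, the recorded variables have density
$$g_n=\binom np n^{-p}|\det\mathbf x|\int\prod_{k=1}^p1\{s_k\in I_{\delta_k}\}f\big(x_k^\top b+r(s_k)\mid x_k\big)\,\Lambda_n(dw).$$
Here $s=-(\mathbf x^\top)^{-1}w$, $I_1=[-\tau,\tau]$ and $I_0=I_1^c$. The reference measure is the product of $d\theta$, $P_X^{\otimes p}$ and counting measure.

By lower semicontinuity, we may approximate from below, by continuous compactly supported functions, both $f(\cdot\mid x_k)$ and the indicator of the interior of $I_{\delta_k}$. Then (2.7) and (2.1) give
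$$\liminf_n g_n\ge g:=\frac1{p!}\,\varphi_V(D\theta)\det(\mathbf x)^2\prod_{k=1}^p d_{\delta_k}(x_k),$$
where $d_1(x)=2\tau f(0\mid x)$ and $d_0(x)=E\{\rho''(z)\mid X=x\}$.

Expanding the determinants yields the identity
$$E\Big\{\det(X_1,\dots,X_p)^2\prod_k q(X_k)\Big\}=p!\det E\{q(X)XX^\top\}.\tag{2.8}$$
Taking $q=d_0+d_1$ shows that $\int g=1$. Since $\int g_n\le1$, Fatou's lemma gives $\int|g_n-g|\to0$.

The factorization of $g$ proves independence and normality. Taking $q=d_0+td_1$ in (2.8) proves (2.6). For homogeneous errors, $B=\gamma D$. ∎

*Remark 1.* The proof explains the binomial law. In the limit, $H$ has a squared-determinant law of the kind found by Knight (2008) for regression quantiles. Its members are then fitted exactly with probabilities $d_1/(d_0+d_1)$, independently given their covariates.

### 2.3 Growing dimension

We return to a fixed design of rank $p$, with $n$ and $p$ arbitrary. Define the leverages, their maximum, and the largest joint leverage of $p$ observations by
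$$\ell_i=x_i^\top(\mathbf X^\top\mathbf X)^{-1}x_i,\qquad \ell=\max_i\ell_i,\qquad \omega=\max_{|h|=p}\big\|\mathbf X_h(\mathbf X^\top\mathbf X)^{-1}\mathbf X_h^\top\big\|,$$
where matrix norms are operator norms. Then $p/n\le\ell\le\omega\le p\ell$.

**Condition C5.** The $z_i$ are independent with a common positive, locally Lipschitz density $f$, and $E\psi(z_1)=0$. For some $\alpha>4$, the function $e^{\alpha|t|}f(t)$ is eventually nonincreasing in $|t|$ in each tail.

This condition implies that $f$ is bounded and that $Ee^{4|z_1|}<\infty$.

**Theorem 3.** *Under Condition C5 there is a constant $C$, depending only on $f$ and $\rho$, such that for every design of rank $p$,*

*(a) $d_{\rm TV}\{\mathcal L(K),\operatorname{Bin}(p,\gamma)\}\le C\sqrt{p\ell}$;*

*(b) $E|K/p-\gamma|\le C(p^{-1/2}+\sqrt\omega)$.*

*Remark 2.* Suppose that the rows are independent, isotropic, uniformly sub-Gaussian, and independent of the errors. The singular values of any given $N$ rows lie within $\sqrt N\pm(C\sqrt p+t)$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). For $p=o(n)$, union bounds give
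$$\ell=O_P\{(p+\log n)/n\},\qquad \omega=O_P\{(p/n)\log(n/p)\}.$$
So the binomial law holds for $p=o(\sqrt n)$, and $K/p\to\gamma$ in probability whenever $p\to\infty$ and $p=o(n)$.

*Proof.* The idea is to vary the score of one member of $H$, compensating with small movements of other errors, while $\hat b$ and the other scores in $H$ stay fixed. This produces an approximate version of Stein's identity for the binomial law (Ehm, 1991).

Reparametrize so that $\mathbf X^\top\mathbf X=I$. Then $\ell_i=\|x_i\|^2$, $\sum\ell_i=p$ and $\sum\ell_i^2\le p\ell$. We may assume that $\omega$ is smaller than any given constant, and likewise $p\ell$ in part (a), since otherwise the bounds are trivial. Put $u_j=x_j^\top\hat b$. Constants $c,C>0$ may change from line to line.

*Step 1: preliminary bounds.* Fix a smooth nonzero function $0\le\chi\le1$ supported in $[2,3]$. Set $\mu=E\chi(z_1)$ and $\nu=(\chi f)'/f$. The function $\nu$ is bounded and $E\nu(z_1)=0$. Applying $\psi$ and $\nu$ coordinatewise, define
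$$Q=\sum_j\chi(z_j)x_jx_j^\top,\qquad\Theta=\sqrt p+\|\mathbf X^\top\psi(z)\|+\|\mathbf X^\top\nu(z)\|.$$
Then $E\Theta^2\le Cp$.

For a unit vector $y$, the numbers $(x_j^\top y)^2$ sum to one. The $p$ largest sum to at most $\omega$, so each of the others is at most $\omega/p$. Hoeffding's inequality for the latter terms gives
$$P(|y^\top Qy-\mu|>\omega+\mu/8)\le2e^{-\mu^2p/(32\omega)}.$$
A $1/4$-net of at most $9^p$ points then yields
$$P\{\lambda_{\min}(Q)<\mu/2\}\le C\omega.\tag{2.9}$$

If $t\ge3/2$, at least one fifth of the segment from $t$ to any $t'$ lies outside $(-1,1)$. Hence
$$\{\psi(t)-s'\}(t-t')\ge c(t-t')^2\qquad\text{for }t\ge3/2,\ s'\in\partial\rho(t').\tag{2.10}$$
By (2.2), monotonicity of $\partial\rho$, and (2.10),
$$\hat b^\top\mathbf X^\top\psi(z)=\sum_ju_j\{\psi(z_j)-s_j\}\ge c\,\hat b^\top Q\hat b.$$
Therefore
$$\lambda_{\min}(Q)\|\hat b\|\le C\Theta.\tag{2.11}$$

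Let $J=\{j\notin H:|u_j|\le1\}$ and $m_j=\chi(z_j)\rho''(z_j-u_j)$. Define
$$M=\sum_{j\in J}m_jx_jx_j^\top,\qquad M_0=\sum_{j:|u_j|\le1}m_jx_jx_j^\top.$$
The matrix $M_0$ depends on $z$ only. Also $M\preceq M_0\preceq\Gamma$ and $M_0\preceq CQ$.

Put $c_0=\min_{[1,4]}\rho''$ and $c_1=c_0\mu/8$. Let $\zeta$ be the piecewise linear function of $\lambda_{\min}(M)$ that equals zero below $c_1$ and one above $2c_1$. Consider the events
$$\mathcal G=\{M\succeq c_1I\}\ \subset\ \mathcal F=\{M_0\succeq c_1I/2\}.$$
On $\mathcal F$, inequalities (2.11) and (2.5) give
$$\|\hat b\|\le C\Theta,\qquad P(i\in H\mid z)\le C\ell_ie^{|z_i|}\quad(i\notin S,\ |u_i|\le1).\tag{2.12}$$

Since $|J^c|\le p+\|\hat b\|^2$, splitting $J^c$ into sets of size at most $p$ shows that
$$\lambda_{\min}(M)\ge c_0\{\lambda_{\min}(Q)-\omega(2+\|\hat b\|^2/p)\}.$$
Thus (2.9), (2.11) and Markov's inequality give
$$P(\zeta<1)\le C\omega.\tag{2.13}$$

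*Step 2: integration by parts.* Fix $h$ and $b$ on the right of (2.4). Then $J$ and the $u_j$ are fixed, while $M$ and $\zeta$ are functions of $z_{h^c}$. Write $\tilde E$ for expectation over $z_{h^c}$ and $\partial_j=\partial/\partial z_j$. Put
$$T=\sum_{j\notin h}x_j\psi(z_j-u_j)=-\sum_{i\in h}s_ix_i.$$
Define
$$U_j=\zeta\chi(z_j)M^{-1}x_j,\qquad W=\sum_{j\in J}\frac{\partial_j\{U_jf(z_j)\}}{f(z_j)},$$
both taken to be zero off $\mathcal G$.

For a smooth bounded $F$ with bounded gradient,
$$\sum_{j\in J}U_j\,\partial_j\{F(T)\}=\zeta M^{-1}M\nabla F(T)=\zeta\nabla F(T).$$
Each $U_jf(z_j)$ is Lipschitz and compactly supported in $z_j$. Integration by parts therefore gives $\tilde E\{\zeta\nabla F(T)\}=-\tilde E\{F(T)W\}$. In terms of $s_h$, this reads
$$\tilde E\{\zeta\,\partial\Phi(s_h)/\partial s_i\}=\tilde E\{\Phi(s_h)\,x_i^\top W\},\qquad i\in h.\tag{2.14}$$
If $\mathbf X_{h^c}$ has rank below $p$, both sides vanish. Otherwise $s_h$ has a density. By mollification, (2.14) thus holds for every bounded Borel $\Phi$ that is uniformly Lipschitz in $s_i$.

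We have $\partial_jM=(\partial_jm_j)x_jx_j^\top$ with $|\partial_jm_j|\le C$, so $|\partial_j\zeta|\le C\ell_j$. Differentiating $U_j$ gives, on $\mathcal G$,
$$MW=\zeta\sum_{j\in J}\nu(z_j)x_j+\mathbf X^\top\xi.\tag{2.15}$$
Here $\xi_j=\chi(z_j)\{\partial_j\zeta-\zeta(\partial_jm_j)x_j^\top M^{-1}x_j\}$ for $j\in J$, and $\xi_j=0$ otherwise. In particular $|\xi_j|\le C\ell_j$. Using $|J^c|\le p+\|\hat b\|^2$ and (2.12), we get $\|W\|\le C\Theta$.

*Step 3: the binomial identity.* For $|u|\le1$, define
$$\gamma(u)=\frac{2\tau f(u)}{2\tau f(u)+E\rho''(z_1-u)},$$
$$\kappa(u,s)=\int_{-\infty}^s\{1(|t|\le\tau)-\gamma(u)\}f(u+r(t))\,dt.$$
The function $\gamma(u)$ is Lipschitz, with $\gamma(0)=\gamma$. By (2.1), $\kappa(u,\infty)=0$. So for $s>\tau$,
$$\kappa(u,s)=\gamma(u)\int_{u+r(s)}^\infty\rho''(t-u)f(t)\,dt,$$
and there is a similar formula for $s<-\tau$. Positivity and the tail assumption in C5 imply
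$$|\kappa(u,s)|\le Ce^{|t|}f(t)\qquad\text{at }t=u+r(s).\tag{2.16}$$

Let $G$ be a bounded function on the integers, and let $\upsilon=\upsilon(b)$ be an indicator function. For $i\in h$ with $|u_i|\le1$, apply (2.14) to
$$\Phi(s_h)=\kappa(u_i,s_i)\,G\Big(\sum_{l\in h\setminus\{i\}}\delta_l\Big)\prod_{l\in h\setminus\{i\}}f(u_l+r(s_l)).$$
Multiply by $\upsilon|\det\mathbf X_h|$, integrate over $b$, and sum over $i$ and $h$. Theorem 1 gives
$$E\Big[\upsilon\zeta\sum\nolimits'\{\delta_i-\gamma(u_i)\}G(K-\delta_i)\Big]=E\Big[\upsilon\sum\nolimits'\frac{\kappa(u_i,s_i)}{f(z_i)}G(K-\delta_i)\,x_i^\top W\Big],\tag{2.17}$$
where $\sum'$ runs over $i\in H$ with $|u_i|\le1$. Absolute convergence is verified in Step 4.

Now
$$\sum_{i\in H}(\delta_i-\gamma)G(K-\delta_i)=\mathcal AG(K),\qquad \mathcal AG(k)=(1-\gamma)kG(k-1)-\gamma(p-k)G(k).$$
Replacing the $i$th coefficient on the left of (2.17) by $\delta_i-\gamma$ costs at most $C|u_i|$, including when $|u_i|>1$. Hence
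$$|E\{\upsilon\zeta\,\mathcal AG(K)\}|\le C\|G\|_\infty\Delta,\tag{2.18}$$
where
$$\Delta=E\Big[\upsilon1_{\mathcal G}\Big\{\sum_{i\in H}|u_i|+\sum\nolimits'e^{|z_i|}|x_i^\top W|\Big\}\Big].$$

*Step 4: proof of (b).* Take $\upsilon=1$. Since $z_i=u_i$ for $i\in S$, (2.12) gives
$$E\Big(1_{\mathcal F}\sum\nolimits'e^{2|z_i|}\Big)\le Cp+C\sum_i\ell_iEe^{3|z_i|}\le Cp.$$
On $\mathcal G$ we also have $\sum_{i\in H}\{u_i^2+(x_i^\top W)^2\}\le C\omega\Theta^2$. The Cauchy–Schwarz inequality yields $\Delta\le Cp\sqrt\omega$.

Let $G(k)$ be $(k-p\gamma)/\sqrt p$ truncated to $[-1,1]$. For $0\le k\le p$,
$$\mathcal AG(k)=(k-p\gamma)G(k)-(1-\gamma)k\{G(k)-G(k-1)\}\ge|k-p\gamma|-2\sqrt p.$$
Together with (2.18) and (2.13), this proves (b).

*Step 5: a sharper bound on $\Delta$.* Suppose that $p\ell$ is small, and take $\upsilon=1\{\max_j|u_j|\le1/2\}$. Since $|u_j|\le\sqrt\ell\|\hat b\|$, (2.12) and (2.13) give
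$$P(\upsilon\zeta<1)\le Cp\ell.\tag{2.19}$$
We claim that $\Delta\le Cp\sqrt\ell$.

Let $\mathcal E=\{\upsilon=1,\ M_0\succeq c_1I\}$. This event depends on $z$ only and contains $\mathcal G\cap\{\upsilon=1\}$. On the latter event $J=H^c$, so (2.15) becomes
$$M_0W=\zeta\mathbf X^\top\nu(z)+\mathbf X^\top\xi+\sum_{j\in H}\{m_jx_j^\top W-\zeta\nu(z_j)\}x_j.$$
With $v=M_0^{-1}\mathbf X^\top\nu(z)$, it follows that
$$|x_i^\top W|\le|x_i^\top v|+C\ell\sqrt p+C(1+\sqrt\ell\,\Theta)\sum_{j\in H:\,z_j\in[2,3]}|x_i^\top M_0^{-1}x_j|.\tag{2.20}$$

On $\mathcal E$, the indices in the last sum lie outside $S$. By (2.5) and (2.12), the conditional mean of that sum, given $z$ and $i\in H$, is at most
$$C\ell+C\sum_j\ell_j|x_i^\top M_0^{-1}x_j|\le C\ell+C\sqrt{p\ell}\sqrt\ell\le C\sqrt\ell.$$
Moreover, on $\mathcal E$,
$$\sum_ie^{|z_i|}P(i\in H\mid z)\le C\Big(p+\sum_i\ell_ie^{2|z_i|}\Big).$$
The right side has $L^2$ norm at most $Cp$, and $1+\sqrt\ell\,\Theta$ has $L^2$ norm at most $C$. So the last two terms of (2.20) contribute at most $Cp\sqrt\ell$ to $\Delta$.

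It remains to treat $\Xi_i=|u_i|+|x_i^\top v|$. On $\mathcal F$ we have $\sum_i\Xi_i^2\le C\Theta^2$. By (2.12), the indices outside $S$ contribute at most
$$CE\Big(1_{\mathcal F}\sum_i\ell_ie^{2|z_i|}\Xi_i\Big)\le C\Big(\sum_i\ell_i^2\Big)^{1/2}(E\Theta^2)^{1/2}\le Cp\sqrt\ell.$$

For the indices in $S$ we use a perturbation argument. Take $z\in\mathcal E$ with $|z_i|\le1$, and replace $z_i$ by any $z_i^*\in[-1,1]$. Mark the resulting quantities with a star. By (2.2) and (2.10),
$$(s_i-s_i^*)(u_i-u_i^*)=\sum_{j\ne i}(s_j-s_j^*)(u_j^*-u_j)\ge c\|\hat b-\hat b^*\|^2.$$
If $\hat b\ne\hat b^*$, the changes in $u_i$ and in the residual $r(s_i)$ therefore cannot have opposite signs. They add up to $z_i-z_i^*$. So both residuals are bounded, and $|s_i-s_i^*|\le C$. It follows that
$$\|\hat b-\hat b^*\|\le C\sqrt{\ell_i}.$$

Consequently $\max_j|u_j-u_j^*|\le C\ell$ and $\|M_0-M_0^*\|\le C\ell$, so that $z^*\in\mathcal F$. Since $\mathbf X^\top\nu(z)$ is unchanged,
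$$\Xi_i\le\Xi_i^*+C\ell+C\ell^{3/2}\Theta^*.$$
If observation $i$ is fitted exactly in both samples, then $|z_i-z_i^*|=|u_i-u_i^*|\le C\ell_i$. Hence, given the other errors, the event $\mathcal E\cap\{i\in S\}$ has probability at most $C\ell_i$.

Average $z_i^*$ over the error law conditioned on $[-1,1]$. This gives
$$E(1_{\mathcal E}1\{i\in S\}\Xi_i)\le C\ell_i\,E\{1_{\mathcal F}(\Xi_i+\ell+\ell^{3/2}\Theta)\}.$$
By Cauchy–Schwarz, the sum over $i$ is at most $Cp\sqrt\ell$. As $e^{|z_i|}\le C$ for $i\in S$ on $\mathcal E$, the claim follows.

*Step 6: proof of (a).* Let $\pi_k$ be the $\operatorname{Bin}(p,\gamma)$ probabilities. For $N\subset\{0,\dots,p\}$, put $\phi(k)=1_N(k)-\sum_{j\in N}\pi_j$. The equation $\mathcal AG=\phi$ is solved by
$$G(k)=-\frac{\sum_{j\le k}\pi_j\phi(j)}{\gamma(p-k)\pi_k}=\frac{\sum_{j>k}\pi_j\phi(j)}{(1-\gamma)(k+1)\pi_{k+1}},\qquad0\le k<p,$$
with $G=0$ elsewhere.

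Use the first expression below the mode $k_0=\lfloor(p+1)\gamma\rfloor$, and the second from $k_0$ on. By log-concavity of $(\pi_k)$,
$$\|G\|_\infty\le\{(p+1)\gamma(1-\gamma)\pi_{k_0}\}^{-1}\le C/\sqrt p.$$
Now (2.18), (2.19) and Step 5 give $|E\phi(K)|\le C\sqrt{p\ell}+Cp\ell$, which proves (a). ∎

The order in part (a) cannot be improved under Condition C5. In a one-way layout with $p$ groups of size $m$, we have $p\ell=p/m=p^2/n$.

**Theorem 4.** *There are a density satisfying C5 and constants $c,m_0>0$ such that, for every one-way layout with $p\ge1$ groups of size $m\ge m_0$,*
$$d_{\rm TV}\{\mathcal L(K),\operatorname{Bin}(p,\gamma)\}\ge c\min(1,\sqrt{p/m}).$$

*Proof.* The groups are fitted separately. Hence $K\sim\operatorname{Bin}(p,\gamma_m)$, where $\gamma_m$ is the probability of an exact fit in a single group.

Take a symmetric density $f_0$ that satisfies C5 and is constant on $[-1,1]$. For $L\ge1$, put
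$$f(t)=\frac{f_0(t)+(1-L|t|)_+}{1+1/L}.$$
Then $f$ satisfies C5, $f_0/2\le f\le Cf_0$, and $\nu$ does not depend on $L$. The constants in Steps 1 and 2 and in (2.16) are therefore uniform in $L$. So is the bound in Step 4 on the right side of (2.17). The Lipschitz constant of $f$ near zero was used only to replace $\gamma(u)$ by $\gamma$.

Apply these bounds to one group, with $\omega=1/m$ and $G=\upsilon=1$. Let $u$ be the error of the fitted log location. Then $E\min(u^2,1)\le C/m$ and
$$\gamma_m-\gamma\le E[\{\gamma(u)-\gamma\};|u|\le1]+Cm^{-1/2}.$$
For $|u|\le1$, the definition of $\gamma(u)$ gives
$$\gamma(u)-\gamma\le-c\min(L|u|,1)+C|u|,$$
again uniformly in $L$. By Theorem 2, $\sqrt m\,u$ has a centered normal limit whose variance is bounded below uniformly in $L$. Fatou's lemma gives
$$\limsup_m\sqrt m(\gamma_m-\gamma)\le C-cL.$$
Fix $L$ large enough that the right side is negative.

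For $k=\lfloor p\gamma\rfloor$, the two binomial distribution functions differ by
$$\int_{\gamma_m}^\gamma p\,P\{\operatorname{Bin}(p-1,t)=k\}\,dt.$$
By Stirling's formula, the integrand is at least $c\sqrt p$ when $|t-\gamma|\le c/\sqrt p$. The result follows. ∎

### 2.4 Variance estimation and hypothesis testing

For homogeneous errors put $\sigma^2=E\psi(z_1)^2$. In fixed dimension, the limiting covariance is $(\sigma^2/a^2)\{E(XX^\top)\}^{-1}$. The drop-in-criterion test of Chen et al. (2013, Theorem 5) has a chi-squared limit scaled by $\sigma^2/(2a)$.

Both constants involve $f(0)$ through $a$. However, $a=E\rho''(z_1)/(1-\gamma)$, and $\gamma$ can be estimated by counting. With $\hat t_i=\log Y_i-x_i^\top\hat\beta$ and $L_n=\sqrt{n/p}$, define
$$\hat\sigma^2=\frac1n\sum_i\min\{\varrho'(|\hat t_i|)^2,L_n\},\qquad \hat a=\frac1{1-K/p}\cdot\frac1n\sum_i\min\{\rho''(\hat t_i),L_n\}.$$
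Set $\hat a=1$ if $K=p$.

**Theorem 5.** *Under Condition C5, along any sequence of full-rank designs with $p\to\infty$ and $\omega\to0$,*
$$\hat\sigma^2\to\sigma^2,\qquad\hat a\to a,\qquad \hat aK/(2\tau p)\to f(0)$$
*in probability.*

*Proof.* We have $p/n\le\omega\to0$, and $\sum u_i^2=O_P(p)$ by (2.9) and (2.11). Let $\phi(t)$ be either $\varrho'(|t|)^2$ or $\rho''(t)$. Separating the cases $|u_i|\le1$ and $|u_i|>1$ gives
$$\big|\min\{\phi(z_i-u_i),L_n\}-\min\{\phi(z_i),L_n\}\big|\le Ce^{2|z_i|}|u_i|+L_nu_i^2.$$
The average of the right side is $O_P(\sqrt{p/n})$. Since $L_n\to\infty$, both truncated averages converge to the corresponding $E\phi(z_1)$. Finally, $K/p\to\gamma<1$ by Theorem 3(b). ∎

*Remark 3.* For fixed $p$ and $0<\gamma<1$, Theorem 2 shows that $K/p$ is not consistent. One can instead average $K/p$ over a growing number of disjoint subsamples of equal, growing size. Theorem 2 and Chebyshev's inequality show that this average converges to $\gamma$.

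## 3 General relative error criteria

Chen et al. (2013) consider criteria that combine the two relative errors through a function $g$. For symmetric $g$, the loss is $\rho(t)=\varrho(|t|)$ with
$$\varrho(t)=g(1-e^{-t},e^t-1).$$
Section 2 used only Condition R. Theorems 1–5 therefore hold whenever this $\varrho$ satisfies it, with the centering in C3 and C5 taken for the corresponding score.

The maximum of the two errors gives $\varrho(t)=e^t-1$, so that
$$\gamma=\frac{2f(0)}{2f(0)+E\max(\epsilon,1/\epsilon)}.$$
Their geometric mean gives $\varrho(t)=2\sinh(t/2)$, so that
$$\gamma=\frac{8f(0)}{8f(0)+E|\epsilon^{1/2}-\epsilon^{-1/2}|}.$$

The product gives the LPRE loss $2\cosh t-2$, which has no kink. If $\ell_i<1$, it fits observation $i$ exactly only when $Y_i$ equals its leave-one-out prediction. This has probability zero for independent continuous errors.

## 4 Numerical examples

The table evaluates (1.3) for four error laws used in the simulations of Chen et al. (2013). The entries are computed from the formula. All four laws are covered by Theorem 2, and the first three also satisfy C5.

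| Law of $z=\log\epsilon$ | $\gamma$ for the LARE |
|---|---|
| Density $\propto\exp(-2\cosh z)$, LPRE efficient | $2/3$ |
| Density $\propto\exp(-2\sinh\lvert z\rvert)$, LARE efficient | $\{1+\int_0^\infty te^{-2t}(1+t^2)^{-1/2}dt\}^{-1}\approx0.84$ |
| Standard normal | $\approx0.41$ |
| Uniform on $(-2,2)$ | $1/\cosh2\approx0.27$ |

Under the first law, a three-parameter LARE fit passes through $0$, $1$, $2$ or $3$ observations with limiting probabilities $1/27$, $6/27$, $12/27$ and $8/27$. A plug-in variance that ignored the kink would be too large by the factor $(1-\gamma)^{-2}=9$.

## 5 Concluding remarks

For homogeneous errors, the proportion of its $p$ parameters that a LARE fit spends on exact interpolation reflects the share of the expected curvature that comes from the kink. LAD and LPRE are the two extremes, with shares one and zero.

Some questions remain. Theorem 4 uses a density with a corner at zero, and smoother densities may allow the binomial law beyond $p=o(\sqrt n)$. The fluctuations of $K$ when $p$ is proportional to $n$ are not treated here. Theorem 5 establishes consistency of the variance and test constants, but it does not determine the dimensions in which the normal and chi-squared approximations themselves remain valid.
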